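# Calibration with Partially Observed Data: Linearization without Rank, Identifiability or Convergence Conditions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Pervin, Wang and Kim (2026) linearize the generalized entropy calibration estimator under missing at random. They assume that the fitted parameters converge and that the limiting calibration covariates are not collinear. The second condition fails whenever the data are missing completely at random, and the first can fail for overparametrized working models.

We remove both conditions for bounded covariates and working models that are analytic in their parameters. The linearization then holds uniformly over parameter values and data-generating laws. Analyticity cannot be weakened to infinite differentiability.

Root-$N$ double robustness and local efficiency persist, but asymptotic normality does not. Under a correct, regular propensity model the limit is a normal scale mixture, and Wald inference remains uniformly valid. If a fitted outcome model is also calibrated, coverage can be arbitrarily close to zero. Finitely many derivative constraints, evaluated at a pilot fit, restore valid inference when either model is correct. With a suitable entropy they also give variance dominance over augmented inverse-probability weighting.

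**Keywords:** Calibration; collinearity; doubly robust estimation; generalized entropy; singular models; uniform inference.

## 1. Introduction

Missing outcomes, unobserved counterfactuals and incomplete covariates can all be handled by weighting the complete cases to reproduce selected full-sample averages. The averaged functions are usually estimated, being transforms of a fitted propensity score (PS) and a fitted outcome regression (OR). Nothing prevents them from becoming collinear as the sample grows.

Calibration goes back to Deville and Särndal (1992), and calibration on fitted values to Wu and Sitter (2001). Tan (2010), Han and Wang (2013) and Chan and Yam (2014) connect it to the augmented inverse-probability weighting (AIPW) of Robins, Rotnitzky and Zhao (1994). Kwon, Kim and Qiu (2025) introduce generalized entropy calibration with a debiasing constraint. Later developments include Lee and Kim (2026), Lee, Kwon and Kim (2026) and Leedy and Kim (2026). The usual proof of an expansion in this literature inverts a Gram matrix that is assumed to stay nonsingular. For randomized experiments, Ma, Wu and Zhang (2026) suggest deleting redundant components when the limit is singular.

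Our starting point is Theorem 4.1 of Pervin, Wang and Kim (2026), henceforth PWK. It represents the calibrated estimating function as an augmented one, whether or not the working models are correct. As described in their main text, its assumptions make the PS estimator and the Lagrange multiplier converge, and make both limiting objectives nondegenerate.

These assumptions exclude ordinary situations:

- If the data are missing completely at random (MCAR), the debiasing covariate tends to a multiple of the intercept.
- If the covariates are uninformative, so does a fitted outcome model.
- If two outcome models are both correct, they have the same limit.
- If a mixture or a neural network is overparametrized, its fitted parameters need not converge.

Deleting a constraint that is redundant in the limit changes the estimator. At each sample size the fitted functions are typically linearly independent, and calibration depends only on their span. An estimation error of order $N^{-1/2}$ therefore acts as a full-size constraint in a random direction.

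We make three contributions. First, we prove the linearization with no rank, identifiability or convergence condition, and deduce double robustness and local efficiency (Theorem 4.1 and Corollary 1). Second, we determine what collinearity does to inference under a correct PS model. Wald inference for the PWK estimator survives although the limit is not normal (Theorem 4.4), but it can fail badly when the calibration functions are fitted to the outcomes (Proposition 6.2). Third, we give a modified calibration that is valid under either model and dominates AIPW (Theorem 4.5 and Corollary 2). We know of no earlier results of this kind for calibration functions that become collinear. The price is a compact covariate space and analytic dependence on the parameters.

Several ingredients are borrowed. Normalized function classes and finitely generated ideals are tools of singular likelihood theory (Dacunha-Castelle and Gassiat, 1999; Watanabe, 2009). Division with bounds is a classical result of Cartan (see Gunning and Rossi, 1965), and Françoise and Yomdin (1997) use such division to obtain uniform inequalities for analytic families. Leading Taylor terms also govern the singular Wald limits of Drton and Xiao (2016). The independence behind Theorem 4.4 is an asymptotic relative of an argument of Milliken and Graybill (1970).

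Section 2 fixes notation and Section 3 defines the estimators. Section 4 states the main results. Section 5 treats computation and cross-fitting, Section 6 gives examples, and Section 7 concludes. Conditions and proofs follow as supplementary material.

## 2. Basic Setup

The full data are $Z=(O,M)$. We observe $N$ independent copies of $(O,\delta,\delta M)$, where
$$P(\delta=1\mid Z)=\pi(O).$$
The target $\theta_0\in\mathbb R^p$ solves $E\,U(\theta_0;Z)=0$. Like PWK's theorem, our results concern the estimating function at a given $\theta$. We write $U=U(\theta;Z)$ and $m(O)=E(U\mid O)$.

Let $\mathbb P_N$ be the empirical measure and $\mathbb G_N=\sqrt N(\mathbb P_N-P)$. When $P$ or $\operatorname{Var}$ is applied to a function with a random index, the index is held fixed. The supremum norm on the covariate space is $\|\cdot\|$, and the $L^2(P)$ norm is $\|\cdot\|_2$. We write $d(u,S)$ for the $L^2(P)$ distance from $u$ to a linear space $S$, or to $S^p$ if $u$ is vector-valued.

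The law $P$ may change with $N$ within the class of Assumption 1. All stochastic orders are therefore uniform over that class.

For an augmentation $a(O)$, put
$$V(a)=\operatorname{Var}(U)+P\{w\,(U-a)^{\otimes2}\},\qquad w=1/\pi-1 .$$
This is the variance of the AIPW function $a+\delta(U-a)/\pi$. The efficient choice is $a=m$.

In a correct PS model $\pi(o;\varphi)$, the score is
$$\ell=(\delta/\pi-1)h,\qquad h=(1-\pi)^{-1}\partial\pi/\partial\varphi .$$
Estimating $\varphi$ by maximum likelihood changes the AIPW variance to $V(a+Kh)$ for a matrix $K$ (Robins, Rotnitzky and Zhao, 1994).

## 3. Proposed Estimators

Let $s(o;\xi)\in\mathbb R^q$ be the calibration functions. The index $\xi$ ranges over a compact set $\Xi$ and collects all fitted quantities, possibly including $\theta$. Let $S_\xi$ be the span of the coordinates of $s(\cdot;\xi)$. Its dimension may vary with $\xi$.

For a strictly convex entropy $G$, the weights $\hat\omega_i$ solve
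$$\min_\omega\sum_{i=1}^N\delta_iG(\omega_i)\quad\text{subject to}\quad \mathbb P_N\{(\delta\omega-1)a\}=0\ \text{ for all }a\in S_\xi. \tag{1}$$
Set $\hat U_\xi=\mathbb P_N(\delta\hat\omega U)$. With $g=G'$, the estimator in PWK's theorem is $\hat U_{\hat\varphi}$ for
$$s(o;\varphi)=\big(b(o),\ g\{1/\pi(o;\varphi)\}\big), \tag{2}$$
where the fixed vector $b$ contains an intercept. Several PS and OR models may also be entered together.

We will also use **tangent calibration of order $r\ge1$**. Fit $\tilde\xi\in\Xi$ on the first $n=\lceil N^{2/3}\rceil$ units. Then solve (1) on all $N$ units, with $S_\xi$ replaced by
$$S^+_{\tilde\xi}=\operatorname{span}\{\partial_\xi^\alpha s_j(\cdot;\tilde\xi):\ |\alpha|\le r,\ j\le q\}. \tag{3}$$

Derivative constraints appear in Vermeulen and Vansteelandt (2015), higher-order orthogonality in Mackey, Syrgkanis and Zadik (2018), and a small pilot sample in Bickel (1982). Adding derivatives makes collinearity more likely, so (3) also needs a theory without rank conditions.

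### 3.1 Dual formulation

Let $f=g^{-1}$, with domain $\mathcal D$, and put $v_0=g(1/\pi)$. Interior solutions of (1) have the form $\hat\omega_i=f\{\hat v_\xi(O_i)\}$, where $\hat v_\xi=\hat\lambda^\top s(\cdot;\xi)$. Near collinearity $\hat\lambda$ can diverge, so we work only with the function $\hat v_\xi$.

For a compact interval $I\subset\mathcal D$, let $\Xi_I$ be the set of $\xi\in\Xi$ for which some $v_\xi\in S_\xi$, with values in $I$, satisfies
$$P[\{\delta f(v_\xi)-1\}a]=0\quad\text{for all }a\in S_\xi. \tag{4}$$
Thus $\Xi_I$ is where the population problem has an interior solution. The solution is unique because $f$ is strictly increasing.

Let $\Pi_\xi U$ be the coordinatewise population least-squares projection of $U$ on $S_\xi$, with weight $\delta f'(v_\xi)$. Define
$$\psi_\xi=\Pi_\xi U+\delta f(v_\xi)(U-\Pi_\xi U).$$
Replacing $P$ by $\mathbb P_N$ and $v_\xi$ by $\hat v_\xi$ gives $\hat\Pi_\xi$ and $\hat\psi_\xi$. Let $\hat V_\xi$ be the sample covariance matrix of $\hat\psi_\xi$.

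## 4. Large-sample properties

We first prove the expansion and then derive its consequences for estimation and inference. Assumptions 1–3 of Section A hold throughout this section. Assumption 1 requires compact covariate support, a propensity bounded away from zero and one, and four moments of $U$. Assumption 2 is smoothness of the entropy. Assumption 3 is analyticity of $s$ in $\xi$.

### 4.1 Linearization

**Theorem 4.1 (Linearization).** *Fix a compact interval $I\subset\mathcal D$. With probability tending to one, (1) has a unique solution for every $\xi\in\Xi_I$, and*
$$\sup_{\xi\in\Xi_I}\big|\hat U_\xi-\mathbb P_N\psi_\xi\big|=O_p(N^{-1}). \tag{5}$$
*Moreover,*
$$\sup_{\xi\in\Xi_I}|\mathbb G_N\psi_\xi|=O_p(1),\qquad \sup_{\xi\in\Xi_I}|\hat V_\xi-\operatorname{Var}\psi_\xi|=O_p(N^{-1/2}), \tag{6}$$
*and, for every $\xi\in\Xi_I$,*
$$|P\psi_\xi-PU|\le C\,d(v_0,S_\xi)\,d(m,S_\xi). \tag{7}$$

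Neither working model needs to be correct. Any data-dependent $\hat\xi\in\Xi_I$ can be substituted, including one that uses the outcomes and has no limit. The augmentation is then a projection on the random space $S_{\hat\xi}$. Proposition 6.1 shows that no fixed space can replace it in general.

The reason the theorem holds is that normalization cannot make an analytic family irregular.

**Lemma 4.2.** *Let $\mathcal A=\{a\in S_\xi:\xi\in\Xi,\ \|a\|\le1\}$, and let $\mu$ be the reference measure of Assumption 1. For $0<\varepsilon<1$, the class $\mathcal A$ is covered by at most $(C/\varepsilon)^C$ balls of supremum radius $\varepsilon$. Also,*
$$\|a\|\le C\int|a|\,d\mu\quad\text{for all }a\in S_\xi,\ \xi\in\Xi.$$

Theorem 4.1 uses Assumption 3 only through this lemma. For a Lipschitz family of continuous functions with full rank, the lemma is immediate, so that case is covered as well.

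The restriction to $\Xi_I$ is often automatic.

**Lemma 4.3.**

*(a) If $\mathcal D=\mathbb R$ and $f(\mathbb R)\supset(0,\infty)$, then $\Xi_I=\Xi$ for some $I$ not depending on $P$. This covers squared loss and exponential tilting.*

*(b) For any entropy there are $I$ and $\varepsilon_0>0$ with the following property. If some $a\in S_\xi$ has $\|a-v_0\|\le\varepsilon\le\varepsilon_0$, then $\xi\in\Xi_I$ and $\|v_\xi-v_0\|\le C\varepsilon$.*

### 4.2 Double robustness and local efficiency

Let $s$ contain the functions in (2), and possibly an analytic outcome model $m(o;\beta)$ and further analytic functions. Let $\hat\varphi$ be any global maximizer of the likelihood. Let $\hat\beta$ be any global minimizer of $\mathbb P_N\delta|U-m(\cdot;\beta)|^2$. Both parameter sets are compact.

Call the OR model correct if the coordinates of $m$ lie in the span of $b$, or if $m=m(\cdot;\beta)$ for some $\beta$.

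**Corollary 1.** *Suppose that the PS model is correct, or that the OR model is correct and $P(\hat\xi\in\Xi_I)\to1$ for some $I$. Then*
$$\hat U_{\hat\xi}-PU=O_p(N^{-1/2}).$$
*If both models are correct, then*
$$\hat U_{\hat\xi}=\mathbb P_N\{m+\delta(U-m)/\pi\}+o_p(N^{-1/2}).$$

Neither $\varphi$ nor $\beta$ has to be identifiable. Since further functions are allowed, the corollary also covers multiply robust calibration with nested or duplicated models.

### 4.3 Inference under the correct PS model

Let $\zeta$ be a standard normal vector independent of the data. We write $X_N\approx\mathcal N(0,\hat V)$ if
$$E\,\phi(X_N,\hat V)-E\,\phi(\hat V^{1/2}\zeta,\hat V)\to0$$
for every bounded Lipschitz $\phi$. If in addition $\hat V$ and $\hat V^{-1}$ are $O_p(1)$, then $X_N^\top\hat V^{-1}X_N$ converges in law to $\chi^2_p$.

**Theorem 4.4 (Uniform Wald inference).** *Use the calibration functions (2). Suppose that $\pi=\pi(\cdot;\varphi_N)$, with $\varphi_N$ in a compact subset of the interior of $\Xi$. Suppose also that $\Sigma=P\ell\ell^\top$ has eigenvalues bounded away from zero, and that*
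$$\sqrt N(\hat\varphi-\varphi_N)=\Sigma^{-1}\mathbb G_N\ell+o_p(1).$$
*Let $\tilde V$ be the residual covariance matrix from the least-squares regression of $\hat\psi_{\hat\varphi}$ on an intercept and the fitted score. Then*
$$\sqrt N(\hat U_{\hat\varphi}-PU)\approx\mathcal N(0,\tilde V).$$
*For fixed $P$, the matrix $\tilde V$ converges in law, so the limit is a mixture of centered normal laws.*

The conditions concern only the maximum likelihood fit. The calibration covariates may be collinear in the limit, or approach collinearity at any speed. The randomness of $S_{\hat\varphi}$ comes from the PS score, and estimating $\varphi$ removes exactly that score from the error.

### 4.4 Inference under either model and variance dominance

A superscript $+$ denotes quantities computed from the space (3).

**Theorem 4.5 (Tangent calibration).** *Suppose there is a possibly random $\xi^\circ$, with $|\tilde\xi-\xi^\circ|^{r+1}=o_p(N^{-1/2})$, for which one of the following holds.*

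*(PS) The function $v_0$ is a linear combination of the coordinates of $s(\cdot;\xi^\circ)$, with bounded coefficients.*

*(OR) Each coordinate of $m$ is such a combination, and $P(\tilde\xi\in\Xi_I^+)\to1$ for some $I$.*

*Then*
$$\sqrt N(\hat U^+_{\tilde\xi}-PU)\approx\mathcal N(0,\hat V^+_{\tilde\xi}).$$

If the correct model has pilot parameter error $O_p(n^{-1/2})$, then $r=1$ suffices. Let $\xi^\circ$ consist of the true parameter of that model and the *fitted* parameter of the other. The fit of the incorrect model is then unrestricted.

Identifiability of the correct model can also be dropped. For any fixed $P$, with the pilot fitted as in Section 4.2, a suitable $\xi^\circ$ exists for all sufficiently large $r$. This is shown in Section B.6.

For variance dominance we use the contrast entropy of Kwon, Kim and Qiu (2025). Take $g(\omega)=\log(1-1/\omega)$ near a compact interval containing all values of $1/\pi$ and $1/\pi(\cdot;\varphi)$. Extend it to a $C^2$ bijection $(0,\infty)\to\mathbb R$ with positive derivative. The weights are then positive, and Lemma 4.3(a) makes the condition on $\Xi_I^+$ automatic.

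**Corollary 2 (Variance dominance).** *With this entropy, under (PS),*
$$\hat V^+_{\tilde\xi}=\min_{a\in(S^+_{\tilde\xi})^p}V(a)+o_p(1),$$
*where the minimum is in the positive semidefinite order. In particular, suppose that $P$ is fixed, that $s$ is as in Section 4.2, and that $\tilde\xi\to(\varphi_0,\beta^*)$ in probability, with $\varphi_0$ true. Then, for every fixed matrix $K$,*
$$\hat V^+_{\tilde\xi}\preceq V\{m(\cdot;\beta^*)+Kh\}+o_p(1).$$

So tangent calibration is at least as efficient as AIPW with either a known or an estimated propensity. Under full rank, results of this kind are due to Cao, Tsiatis and Davidian (2009) and Tan (2010).

**Remark 1.** The choice of entropy matters. Corollary 3 of PWK asserts dominance for general $G$. But $\Pi_\xi$ projects with weight $\pi f'(v_0)$, whereas $V(a)$ uses the weight $w$. Section B.7 gives a full-rank counterexample for each of their four entropies.

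**Remark 2.** Confidence sets for $\theta_0$ follow by inverting the tests above. For point estimation, suppose $\dot U=\partial U/\partial\theta^\top$ is Lipschitz in $\theta$, with a Lipschitz constant of bounded mean. Let $\hat\theta$ be a consistent root of the weighted equation, and put $\hat H=\mathbb P_N\delta\hat\omega\dot U(\hat\theta)$. The weights are bounded with probability tending to one. If $\hat H^{-1}=O_p(1)$, Taylor's formula with the weights held fixed gives
$$\hat\theta-\theta_0=-\{\hat H+o_p(1)\}^{-1}\hat U_{\hat\xi}(\theta_0).$$

## 5. Computation and Cross-Fitting

Problem (1) depends only on a span, so one may use a basis that is orthonormal for $\mathbb P_N(\delta\,\cdot)$. In that basis, the eigenvalues of the dual Hessian lie between the extremes of $f'(\hat v_\xi)$, however collinear the original functions are. Tangent calibration is a single convex problem of the same type.

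Theorem 4.1 also covers cross-fitting with a fixed number of folds. Draw the fold labels independently, append them to $O$, and stack the fold-specific parameters in $\xi$. The out-of-fold predictions of any fixed analytic architecture then have the form $s(o;\hat\xi)$, whatever the training algorithm.

## 6. Illustrative Examples

### 6.1 Semi-supervised learning under MCAR

Let $O=(\cos\vartheta,\sin\vartheta)$ with $\vartheta$ uniform on $[0,2\pi)$. Let $\pi\equiv1/2$ and $U=\cos2\vartheta$. Use exponential tilting in (2), with $b=(1,O)$ and a logistic regression on $(1,O)$.

**Proposition 6.1.** *In this model,*
$$\sqrt N\,\hat U_{\hat\varphi}\ \xrightarrow{d}\ \zeta\sqrt{(1+\sin^22\Theta)/2},$$
*where $\Theta$ is uniform on $[0,2\pi)$ and independent of $\zeta$.*

The limit is not normal, so the estimator has no fixed influence function. Its Wald interval is nevertheless valid, by Theorem 4.4.

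### 6.2 A weak fitted outcome model

Let $A$ be Bernoulli$(1/2)$, and let $x$ be independent and uniform on $\{-1,1\}^k$. The propensity is known. Put $(\pi,\eta)=(1/4,3)$ if $A=0$, and $(\pi,\eta)=(3/4,-1)$ if $A=1$. Let
$$U=\eta\,(1+x_1)+\sqrt{12k/N}\,x_1 .$$
Let $\hat\beta$ be the slope vector in the complete-case regression of $U$ on $(1,x)$. Calibrate on $(1,\,g(1/\pi),\,\hat\beta^\top x)$.

**Proposition 6.2.** *Suppose $G''(4)\ne G''(4/3)$. For each fixed $k$, the statistic $\sqrt N(\hat U_{\hat\beta}-PU)$ has a limit in law $L_k$. As $k\to\infty$, $L_k/\sqrt k$ tends in probability to a nonzero constant. The limits of $\hat V_{\hat\beta}$ and of the AIPW variance are bounded in $k$.*

Thus, with a large but fixed number of covariates, the limiting coverage of the Wald interval based on $\hat V_{\hat\beta}$ is arbitrarily small. The limiting squared error is also an arbitrarily large multiple of that of AIPW. This happens even for the contrast entropy. Theorem 4.5 and Corollary 2 apply to the same sequence of laws and remove both defects.

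### 6.3 A smooth family that is not analytic

Let $O$ be uniform on $[0,1]$, let $\pi\equiv1/2$ be known, and let $U=O-1/2$. Take
$$s(o;\xi)=\big(1,\ e^{-1/\xi^2}\cos(o/\xi)\big),\qquad s(o;0)=(1,0).$$
This family is infinitely differentiable.

**Proposition 6.3.** *There are statistics $\hat\xi\in(0,1/N)$ for which exponential tilting gives $\hat U_{\hat\xi}\to1/20$ and $\mathbb P_N\psi_{\hat\xi}\to0=PU$ in probability.*

Without analyticity, both the linearization and consistency can fail, even when the propensity is known.

## 7. Conclusion

For analytic working models, collinearity does not affect the representation of calibration as augmentation, its root-$N$ double robustness, or its local efficiency. It does make the augmentation space random. Under a correct PS model, this leaves Wald inference valid when the randomness comes from the likelihood fit. It can invalidate inference when the randomness comes from the outcomes. Tangent calibration handles both cases, and also the case where only the OR model is correct.

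The results have limits. Covariates are bounded, dimensions are fixed, and the constants in Lemma 4.2 are not explicit. When the correct model is unidentifiable, we verify the hypothesis of Theorem 4.5 only for each fixed law. Effective constants and an extension to unbounded covariates remain open.

---

# Supplementary Material

## A. Regularity conditions

Fix a compact set $\mathcal O\subset\mathbb R^d$, a probability measure $\mu$ with support $\mathcal O$, and $\kappa\in(0,1/2)$.

**Assumption 1.** The law of $O$ is concentrated on $\mathcal O$ and is at least $\kappa\mu$. Also $\kappa\le\pi\le1-\kappa$ and $P|U|^4\le1/\kappa$.

**Assumption 2.** The entropy $G$ is strictly convex and differentiable on an open interval containing $(1,\infty)$. The inverse $f$ of $g=G'$ is $C^2$ on its domain $\mathcal D$, with $f'>0$.

**Assumption 3.** There is a complex neighborhood $\Omega$ of $\Xi$ such that $s$ extends to a continuous function on $\mathcal O\times\Omega$. The extension is holomorphic in $\xi$ and real for real $\xi$. A working PS model satisfies the same condition and takes values in $(0,1)$ on $\Xi$.

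For a single law, $\mu$ can be taken as the law of $O$, and any fixed bounded measurable $b(O)$ can be appended to $O$. Assumption 3 holds whenever $s$ is jointly real-analytic near $\mathcal O\times\Xi$. This includes logistic and probit models, their finite mixtures, and networks with sigmoid or tanh activations, combined with any of PWK's four entropies.

Constants $c,C$ may depend on these fixed objects and on $I$, but not on $N$, $P$ or $\xi$. Suprema are understood in outer probability.

## B. Proofs

### B.1 Proof of Lemma 4.2

We use two classical facts. The ring of germs of holomorphic functions at a point is a Noetherian local ring (Gunning and Rossi, 1965, Chapter II). In such a ring, with maximal ideal $\mathfrak m$, every ideal satisfies $\mathfrak a=\bigcap_j(\mathfrak a+\mathfrak m^j)$. The latter is Krull's theorem (Atiyah and Macdonald, 1969, Chapter 10).

Put $z=(\xi,\lambda)$ and $a(o;z)=\lambda^\top s(o;\xi)$, where $z$ ranges over the compact set $\Xi\times\{|\lambda|=1\}$. Fix $z_0$ in this set and an open polydisc $B$ centered at $z_0$, with closure in $\Omega\times\mathbb C^q$.

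Let $\mathfrak a$ be the ideal generated by the germs at $z_0$ of all the functions $a(o;\cdot)$, $o\in\mathcal O$. By the Noetherian property, finitely many of them generate it, say $a(o_1;\cdot),\dots,a(o_L;\cdot)$.

Let $X$ be the space of bounded holomorphic functions on $B$ whose germs lie in $\mathfrak a$, with the supremum norm. Membership in $\mathfrak a+\mathfrak m^j$ is a set of linear conditions on finitely many Taylor coefficients. By Krull's theorem, $X$ is therefore a Banach space.

Let $B_j$ be $B$ shrunk about $z_0$ by the factor $1/j$. Let $X_j$ consist of those $u\in X$ that satisfy
$$u=\sum_{l\le L}H_l\,a(o_l;\cdot)\quad\text{on }B_j,$$
for some holomorphic $H_l$ with $|H_l|\le j$. The sets $X_j$ cover $X$. They are convex and symmetric, and they are closed by Montel's theorem. By Baire's theorem, some $X_j$ contains a ball about zero.

The functions $a(o;\cdot)$ form a bounded subset of $X$. Hence
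$$a(o;z)=\sum_{l\le L}H_{o,l}(z)\,a(o_l;z)\quad\text{on }B_j,\qquad |H_{o,l}|\le C,$$
with $C$ independent of $o$. By Cauchy's estimates, the $H_{o,l}$ are uniformly Lipschitz on $B_{2j}$.

For real $z\in B_{2j}$ with $a(\cdot;z)\ne0$, put $y_l=a(o_l;z)/\|a(\cdot;z)\|\in[-1,1]$. Then
$$\frac{a(o;z)}{\|a(\cdot;z)\|}=\sum_l y_lH_{o,l}(z).$$
Two such normalized functions differ in supremum norm by at most $C(|z-z'|+|y-y'|)$. Partitioning the bounded set of pairs $(z,y)$ gives a polynomial covering bound. Finitely many neighborhoods cover the range of $z$, and multiplication by scalars in $[0,1]$ adds one parameter. This proves the first claim.

The closure of the normalized functions is consequently compact in $C(\mathcal O)$, and its members have norm one. Since $\mu$ has full support, the continuous functional $a\mapsto\int|a|\,d\mu$ is positive on this compact set. Its minimum is positive, which proves the second claim. ∎

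### B.2 Two auxiliary lemmas

Put $\Lambda=1+|U|+|m|$, so that $P\Lambda^4\le C$.

**Lemma B.1.** *Let $j\in\{1,2\}$. Let $\mathcal H$ be a class indexed by a fixed number of elements of $C\mathcal A$ and of bounded real parameters. Suppose its members are bounded by $C\Lambda^j$ and are $C\Lambda^j$-Lipschitz in the index. Then $E\sup_{\mathcal H}|\mathbb G_NH|\le C$. If $j=1$, then also*
$$\lim_{\sigma\downarrow0}\limsup_N E\sup_{\|H-H'\|_2<\sigma}|\mathbb G_N(H-H')|=0 .$$
*Both conclusions persist if one function bounded by $C\Lambda^j$ is added to the class.*

*Proof.* By Lemma 4.2, the $L^2(P)$ bracketing numbers $N_{[\,]}(t)$ of $\mathcal H$ and of its differences are at most $(C/t)^C$ for $t<1$.

We apply Lemma 19.34 of van der Vaart (1998). For a class with envelope $\bar H$ and $L^2$ norms below $\sigma$, it bounds the expected supremum of $|\mathbb G_N|$ by a constant times
$$\int_0^\sigma\sqrt{1\vee\log N_{[\,]}(t)}\,dt+\sqrt N\,P\big[\bar H\,1\{\bar H>\sqrt N\,\tau\}\big],$$
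where $\tau=\sigma/\sqrt{1\vee\log N_{[\,]}(\sigma)}$. The second term is at most $P\bar H^2/\tau$, which gives the first claim. It is also at most $P\bar H^4/(N\tau^3)$, which gives the second. ∎

Lemma 4.2 and Assumption 1 give $P\delta a^2\ge c\|a\|^2$ on every $S_\xi$. Apply Lemma B.1 to $\{\delta a^2:a\in\mathcal A\}$. With probability tending to one, for both $Q=P$ and $Q=\mathbb P_N$,
$$Q\,\delta a^2\ge c\|a\|^2\quad\text{for all }a\in S_\xi,\ \xi\in\Xi. \tag{8}$$

**Lemma B.2.** *Assume (8). Let $v\in S_\xi$ take values in a compact interval $I\subset\mathcal D$, and suppose that*
$$|Q[\{\delta f(v)-1\}a]|\le\varepsilon\|a\|\quad\text{for all }a\in S_\xi.$$
*If $\varepsilon$ is below a fixed constant, some $v'\in S_\xi$ with $\|v'-v\|\le C\varepsilon$ satisfies $Q[\{\delta f(v')-1\}a]=0$ for all $a\in S_\xi$.*

*Proof.* Let $F$ be the convex conjugate of $G$, so that $F'=f$ on $\mathcal D$. Choose $r_0$ so that the closed $r_0$-neighborhood of $I$ lies in $\mathcal D$. For $a\in S_\xi$ with $\|a\|\le r_0$,
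$$Q\{\delta F(v+a)-\delta F(v)-a\}\ge-\varepsilon\|a\|+c\|a\|^2 .$$
A minimizer of the left side over this ball has value at most zero, so its norm is at most $\varepsilon/c$. For small $\varepsilon$ it is interior. Its stationarity condition is the required equation. ∎

### B.3 Proofs of Theorem 4.1 and Lemma 4.3

All bounds in the proof of the theorem are uniform in $\xi\in\Xi_I$.

*Existence.* By (4) and Lemma B.1, the hypothesis of Lemma B.2 holds for $Q=\mathbb P_N$ and $v=v_\xi$, with $\varepsilon=O_p(N^{-1/2})$. We obtain $\hat v_\xi\in S_\xi$ such that $\hat\omega=f(\hat v_\xi)$ satisfies the constraints and
$$\|\hat v_\xi-v_\xi\|=O_p(N^{-1/2}). \tag{9}$$
For any other feasible $\omega$, strict convexity gives
$$\mathbb P_N\delta\{G(\omega)-G(\hat\omega)\}>\mathbb P_N\,\delta\hat v_\xi(\omega-\hat\omega)=0 .$$
So $\hat\omega$ is the unique solution of (1).

*Expansion.* A projection does not increase its own weighted norm, so (8) gives $\|\Pi_\xi U\|\le C$. Since $\Pi_\xi U$ is balanced exactly,
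$$\hat U_\xi-\mathbb P_N\psi_\xi=\mathbb P_N\big[\delta\{f(\hat v_\xi)-f(v_\xi)\}(U-\Pi_\xi U)\big].$$
By Taylor's formula, the norm of the right side is at most
$$\|\hat v_\xi-v_\xi\|\sup_{a\in S_\xi,\ \|a\|\le1}\big|\mathbb P_N\,\delta f'(v_\xi)\,a\,(U-\Pi_\xi U)\big|+C\|\hat v_\xi-v_\xi\|^2\,\mathbb P_N\Lambda .$$
The functions in the supremum have mean zero by the definition of $\Pi_\xi$. By Lemma B.1 the supremum is $O_p(N^{-1/2})$. Together with (9), this proves (5).

*Variance.* The first part of (6) is Lemma B.1. For the second, put $a=(\hat\Pi_\xi-\Pi_\xi)U_j$. By (8), the normal equations and the preceding bounds,
$$c\|a\|^2\le\mathbb P_N\,\delta f'(\hat v_\xi)a^2=\mathbb P_N\,\delta f'(\hat v_\xi)\,a\,(U_j-\Pi_\xi U_j)=O_p(N^{-1/2})\|a\| .$$
Hence $|\hat\psi_\xi-\psi_\xi|\le O_p(N^{-1/2})\Lambda$. Lemma B.1, applied to $\psi_\xi$ and $\psi_\xi^{\otimes2}$, completes (6).

*Bias.* Use (4) and $\pi f(v_0)=1$. For every $a\in S_\xi^p$,
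$$P\psi_\xi-PU=P\big[\pi\{f(v_\xi)-f(v_0)\}(m-a)\big]. \tag{10}$$
Similarly, for every $a\in S_\xi$,
$$\begin{aligned}c\|v_\xi-v_0\|_2^2&\le P[\pi\{f(v_\xi)-f(v_0)\}(v_\xi-v_0)]\\&=P[\pi\{f(v_\xi)-f(v_0)\}(a-v_0)]\\&\le C\|v_\xi-v_0\|_2\,\|a-v_0\|_2 .\end{aligned}$$
Thus
$$\|v_\xi-v_0\|_2\le C\,d(v_0,S_\xi). \tag{11}$$
The Cauchy–Schwarz inequality in (10) now gives (7). ∎

*Proof of Lemma 4.3.* For (a), use $F(v)\ge\omega v-G(\omega)$ with $\omega=1/\pi+\operatorname{sign}(v)/2$. This gives $\pi F(v)-v\ge\kappa|v|/2-C$. By Lemma 4.2,
$$P\{\delta F(a)-a\}\ge c\|a\|-C\quad\text{on }S_\xi.$$
A minimizer therefore exists, and comparison with $a=0$ bounds its norm. It satisfies (4).

For (b), we have, for all $a'\in S_\xi$,
$$|P[\{\delta f(a)-1\}a']|=|P[\pi\{f(a)-f(v_0)\}a']|\le C\varepsilon\|a'\| .$$
Apply Lemma B.2 with $Q=P$ and $v=a$. ∎

### B.4 Proof of Corollary 1

Differences of two members of an analytic family form an analytic family. So Lemma 4.2, Lemma B.1 and (8) apply to them.

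Suppose the PS model is correct, and put $a=\pi(\cdot;\hat\varphi)-\pi$. The Bernoulli log-likelihood has second derivative at most $-1$ in the success probability. Since $\hat\varphi$ maximizes the likelihood,
$$c\|a\|^2\le\tfrac12\mathbb P_Na^2\le\mathbb P_N\frac{(\delta-\pi)a}{\pi(1-\pi)}=O_p(N^{-1/2})\|a\| .$$
It follows that $\|g\{1/\pi(\cdot;\hat\varphi)\}-v_0\|=O_p(N^{-1/2})$. Lemma 4.3(b) then gives $P(\hat\xi\in\Xi_I)\to1$.

Suppose $m=m(\cdot;\beta)$, and put $a=m(\cdot;\hat\beta)-m$. The least-squares inequality gives
$$c\|a\|^2\le\mathbb P_N\delta|a|^2\le2\,\mathbb P_N\,\delta(U-m)^\top a=O_p(N^{-1/2})\|a\| .$$
If instead $m$ lies in the span of $b$, then $d(m,S_{\hat\xi})=0$.

In each case one distance in (7) is $O_p(N^{-1/2})$ and the other is bounded. The first claim follows from Theorem 4.1.

If both models are correct, (7) is $O_p(N^{-1})$. Put $\psi^*=m+\delta(U-m)/\pi$. Then
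$$\psi_\xi-\psi^*=\{1-\delta f(v_\xi)\}(\Pi_\xi U-m)+\delta\{f(v_\xi)-f(v_0)\}(U-m).$$
The first term has $L^2$ norm at most $Cd(m,S_\xi)$. By Hölder's inequality, boundedness and (11), the second has $L^2$ norm at most $Cd(v_0,S_\xi)^{1/2}$. So Lemma B.1 gives $\mathbb G_N(\psi_{\hat\xi}-\psi^*)=o_p(1)$, which proves the second claim. ∎

### B.5 Proof of Theorem 4.4

*Step 1: removing the score.* Let $\varepsilon=|\varphi-\varphi_N|$ be small, and put $a_\varphi=g\{1/\pi(\cdot;\varphi)\}\in S_\varphi$. Lemma 4.3(b) gives $\|v_\varphi-v_0\|=O(\varepsilon)$. In (10), take $a=\Pi_\varphi U$ and write
$$\pi\{f(v_\varphi)-f(v_0)\}=\pi f'(v_\varphi)(v_\varphi-a_\varphi)-w\,h^\top(\varphi-\varphi_N)+O(\varepsilon^2).$$
The first term contributes zero by the definition of $\Pi_\varphi$. Direct calculation gives
$$P\psi_\varphi\ell^\top=P\{w(m-\Pi_\varphi U)h^\top\}+O(\varepsilon).$$
Therefore
$$P\psi_\varphi-PU=-(P\psi_\varphi\ell^\top)(\varphi-\varphi_N)+O(\varepsilon^2).$$

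Put $\chi_\varphi=\psi_\varphi-(P\psi_\varphi\ell^\top)\Sigma^{-1}\ell$. This function is uncorrelated with $\ell$. By (5) and the assumed expansion of $\hat\varphi$,
$$\sqrt N(\hat U_{\hat\varphi}-PU)=\mathbb G_N\chi_{\hat\varphi}+o_p(1).$$
The fitted score is uniformly within $O_p(N^{-1/2})$ of $\ell$. The variance argument of Section B.3 therefore gives $\tilde V=\operatorname{Var}\chi_{\hat\varphi}+o_p(1)$.

*Step 2: the space on the local scale.* Fix a bounded Lipschitz $\phi$. Pass to a subsequence along which $\varphi_N$, $\Sigma$ and the difference of expectations defining $\approx$ all converge. It suffices to show that the last limit is zero.

Let $\rho$ be the largest dimension of $S_\varphi$ on a small ball about $\varphi_\infty=\lim\varphi_N$. Choose $\rho$ coordinates of $s$ for which
$$D(\varphi)(o_1,\dots,o_\rho)=\det[s_j(o_l;\varphi)]_{j,l\le\rho}$$
does not vanish identically on that ball. By analyticity, some derivative of $D$ is nonzero at $\varphi_\infty$. Let $\nu$ be the smallest order of such a derivative. For large $N$,
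$$c_N:=\max_{|\alpha|\le\nu}N^{-|\alpha|/2}\|\partial^\alpha D(\varphi_N)\|/\alpha!\ \ge\ cN^{-\nu/2}.$$
Taylor's formula gives, locally uniformly in $t$,
$$c_N^{-1}D(\varphi_N+t/\sqrt N)=\sum_{|\alpha|\le\nu}D_{N,\alpha}t^\alpha+O(N^{-1/2}),\qquad\max_\alpha\|D_{N,\alpha}\|=1 .$$

Each $D_{N,\alpha}$ is a multiple of $\partial^\alpha D(\varphi_N)$. By Lemma 4.2 on $\mathcal O^\rho$, it lies in a fixed compact subset of $C(\mathcal O^\rho)$. Along a further subsequence, the display therefore converges to a nonzero polynomial $W(t)$ with coefficients in $C(\mathcal O^\rho)$. The set $\mathcal Z=\{t:W(t)=0\}$ is closed and Lebesgue null.

Fix $t\notin\mathcal Z$ and a point $o^*\in\mathcal O^\rho$ with $W(t)(o^*)\ne0$. Let $t_N\to t$ and $\varphi=\varphi_N+t_N/\sqrt N$. For large $N$, the functions
$$o\mapsto\frac{D(\varphi)(o_1^*,\dots,o_{l-1}^*,o,o_{l+1}^*,\dots,o_\rho^*)}{D(\varphi)(o^*)},\qquad l\le\rho,$$
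form a basis of $S_\varphi$. They converge uniformly to the same ratios formed from $W(t)$. These limits are linearly independent, because the $l$th equals $1\{l=j\}$ at $o_j^*$.

The weighted Gram matrices of these bases are bounded below, by Assumption 1. Also $\|v_\varphi-v_0\|\to0$. Writing $\chi_{N,t}=\chi_{\varphi_N+t/\sqrt N}$, we conclude that
$$\|\chi_{N,t_N}-\chi_{N,t}\|_2\to0\quad\text{whenever }t_N\to t\notin\mathcal Z. \tag{12}$$

*Step 3: independence.* The vector $T_N=\sqrt N(\hat\varphi-\varphi_N)$ converges in law to a nondegenerate normal vector $T$. Given $\varepsilon>0$, choose finitely many disjoint cubes $Q_l$, with closures avoiding $\mathcal Z$, that carry all but $\varepsilon$ of the law of $T$. Let $t_l$ be their centers.

By (12) and compactness, subdividing the cubes makes
$$\limsup_N\max_l\sup_{t\in Q_l}\|\chi_{N,t}-\chi_{N,t_l}\|_2$$
as small as we wish. Lemma B.1 then shows the following, outside an event of limiting probability at most $2\varepsilon$. The vector $T_N$ lies in some $Q_l$, and $(\mathbb G_N\chi_{\hat\varphi},\operatorname{Var}\chi_{\hat\varphi})$ is within $\varepsilon$ of $(\mathbb G_N\chi_{N,t_l},\operatorname{Var}\chi_{N,t_l})$.

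Pass to a subsequence on which each $\operatorname{Var}\chi_{N,t_l}$ has a limit $V_l$. By Lyapunov's central limit theorem and the zero correlation with $\ell$,
$$(T_N,\mathbb G_N\chi_{N,t_l})\xrightarrow{d}(T,V_l^{1/2}\zeta),$$
with $T$ and $\zeta$ independent. Both expectations defining $\approx$ are thus asymptotically close to
$$\sum_lP(T\in Q_l)\,E\phi(V_l^{1/2}\zeta,V_l),$$
with errors that vanish as $\varepsilon\downarrow0$. This proves the first claim.

For fixed $P$, the polynomial $W$ is a multiple of the lowest-order Taylor term of $D$, and no subsequence is needed. Step 2 shows that $\operatorname{Var}\chi_{N,t_N}$ has a limit depending only on $t$, for $t\notin\mathcal Z$. The extended continuous mapping theorem gives convergence of $\tilde V$ in law. ∎

### B.6 Proofs of Theorem 4.5 and Corollary 2

The enlarged family in (3) satisfies Assumption 3. By Taylor's formula, each coordinate of $s(\cdot;\xi^\circ)$ is within
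$$C|\tilde\xi-\xi^\circ|^{r+1}=o_p(N^{-1/2})$$
of $S^+_{\tilde\xi}$ in supremum norm. Under (PS), Lemma 4.3(b) gives $P(\tilde\xi\in\Xi_I^+)\to1$. Under either hypothesis, one distance in (7) is $o_p(N^{-1/2})$ and the other is bounded. Theorem 4.1 gives
$$\sqrt N(\hat U^+_{\tilde\xi}-PU)=\mathbb G_N\psi^+_{\tilde\xi}+o_p(1),\qquad\hat V^+_{\tilde\xi}=\operatorname{Var}\psi^+_{\tilde\xi}+o_p(1).$$

By (6) applied to the pilot, its units contribute $O_p(\sqrt{n/N})=o_p(1)$ to $\mathbb G_N\psi^+_{\tilde\xi}$. Given the pilot, the other summands are independent and identically distributed, with uniformly bounded fourth moments. Lyapunov's theorem holds uniformly over such laws in the bounded Lipschitz metric. Applying it conditionally proves Theorem 4.5. ∎

*Unidentifiable models.* Fix $P$. If the PS model is correct, let $s_j$ be the debiasing covariate and put
$$L(\xi)=\int\{s_j(o;\xi)-v_0(o)\}^2\,d\mu(o).$$
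If $m=m(\cdot;\beta)$ for some $\beta$, use instead the integrated squared difference between the outcome model and $m$. In either case $L$ is real-analytic, and Section B.4 gives $L(\tilde\xi)=O_p(1/n)$.

The inequality of Łojasiewicz (1959) states that, for a real-analytic $L$ with nonempty zero set and any compact subset of its domain, there are $C,\tau>0$ such that
$$\operatorname{dist}(\xi,\{L=0\})\le C|L(\xi)|^\tau$$
on that subset. So some zero $\xi^\circ$ lies within $O_p(N^{-2\tau/3})$ of $\tilde\xi$. Any $r$ with $r+1>3/(4\tau)$ suffices. If $m$ lies in the span of $b$, take $\xi^\circ=\tilde\xi$.

*Proof of Corollary 2.* For the contrast entropy $f'=f(f-1)$, so $\pi f'(v_0)=w$. Lemma 4.3(b) gives $\|v^+_{\tilde\xi}-v_0\|=o_p(1)$. Hence
$$\hat V^+_{\tilde\xi}=V(\Pi^+_{\tilde\xi}U)+o_p(1),$$
and $w':=\pi f'(v^+_{\tilde\xi})$ equals $\{1+o_p(1)\}w$ uniformly.

Let $a^*$ be the $w$-weighted projection of $U$ on $S^+_{\tilde\xi}$. It minimizes $V(a)$ in the positive semidefinite order. By the definition of $\Pi^+_{\tilde\xi}$,
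$$P\{w'(U-\Pi^+_{\tilde\xi}U)^{\otimes2}\}\preceq P\{w'(U-a^*)^{\otimes2}\}.$$
Replacing $w'$ by $w$ changes each side by $o_p(1)$. So $V(\Pi^+_{\tilde\xi}U)=V(a^*)+o_p(1)$, which is the first claim.

The space $S^+_{\tilde\xi}$ contains the coordinates of $m(\cdot;\tilde\beta)$ and of
$$\partial_\varphi\log\{1-\pi(\cdot;\tilde\varphi)\}=-h(\cdot;\tilde\varphi).$$
The second claim follows by continuity. ∎

### B.7 The counterexample in Remark 1

Let $O$ be uniform on $[0,1]$. Let $\pi(o;\varphi)=\operatorname{expit}(\varphi o)$ with $\varphi_0=1$, and let $b=(1,O)$. Then $h=\pi O$.

Put $\varrho=\pi f'(v_0)/w$. For squared loss, empirical likelihood, exponential tilting and Hellinger distance, $(1-\pi)\varrho$ equals $\pi^2$, $1$, $\pi$ and $4\sqrt\pi$ respectively.

The functions $1,o,v_0,h,\varrho$ are analytic on $\mathbb R$, so a linear relation on $[0,1]$ would hold everywhere. As $o\to\infty$, only $\varrho$ grows exponentially. As $o\to-\infty$, we have $h\sim oe^o$, and no combination of $1,o,v_0$ behaves this way. Finally, $v_0$ is not affine. The five functions are therefore linearly independent.

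Let $u\neq0$ be the residual of $\varrho$ after $w$-weighted projection on the span of $1,O,v_0,h$. Take $U=O+u-\theta_0$, and write $\Pi=\Pi_{\varphi_0}$. Since
$$P\{\pi f'(v_0)u\}=P(wu^2)>0,$$
we have $\Pi u\ne0$. For every $K$,
$$V(\Pi U+Kh)-V(O-\theta_0)=P\{w(\Pi u+Kh)^2\}>0 .$$
PWK's variance $V_1$ has the form $V(\Pi U+Kh)$. It thus exceeds the variance of AIPW with augmentation $O-\theta_0$. ∎

### B.8 Proofs for Section 6

*Proposition 6.1.* Write $\hat\varphi=(\hat\varphi_0,\hat\varphi_1)$. The debiasing covariate is $\log\{1+\exp(-\hat\varphi_0-\hat\varphi_1^\top O)\}$. Subtract its affine Taylor part in $O$ and divide by $|\hat\varphi_1|^2$. With $u=\hat\varphi_1/|\hat\varphi_1|$, the result is $(u^\top O)^2/8+o_p(1)$ uniformly.

The limit of $\sqrt N\hat\varphi_1$ is spherical normal, so the angle of $u$ converges in law to a uniform $\Theta$. The limiting calibration space is spanned by $1$, $O$ and $\cos2(\vartheta-\Theta)$.

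The residual of $U$ from this space is $-\sin2\Theta\,\sin2(\vartheta-\Theta)$, which is orthogonal to $h$. Since $w=1$ and $\operatorname{Var}U=1/2$, the estimate $\tilde V$ converges in law to $(1+\sin^22\Theta)/2$. Apply Theorem 4.4. ∎

*Proposition 6.2.* Here $v_\beta=v_0$ and $P\psi_\beta=PU$ for all $\beta$. For $\beta\ne0$,
$$\Pi_\beta U=\eta+\big(\gamma+\sqrt{12k/N}\big)\frac{\beta_1\,\beta^\top x}{|\beta|^2},\qquad\gamma=\frac{P\{\pi f'(v_0)\eta\}}{P\{\pi f'(v_0)\}}.$$
The numerator of $\gamma$ is $\frac38\{1/G''(4)-1/G''(4/3)\}$, which is nonzero.

Put $X_N=\mathbb G_N\{(\delta/\pi-1)x\}$ and $B_N=\sqrt N\hat\beta$. Theorem 4.1 gives
$$\sqrt N(\hat U_{\hat\beta}-PU)=\mathbb G_N\{\eta+\delta\eta x_1/\pi\}-\gamma\,\frac{B_{N,1}\,B_N^\top X_N}{|B_N|^2}+o_p(1).$$
The variance of the first term does not depend on $k$.

Since $P\pi=1/2$ and $P(\pi\eta)=0$, the least-squares expansion is
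$$B_N=\sqrt{12k}\,e_1+2\,\mathbb G_N\{\delta\eta(1+x_1)x\}+o_p(1),$$
where $e_1$ is the first coordinate vector. The first term of the preceding display, $B_N$ and $X_N$ converge jointly to a normal vector. In the limit $B\ne0$ almost surely, so $L_k$ exists by continuous mapping.

The pairs $(B_j-EB_j,X_j)$ are independent and identically distributed, with
$$\operatorname{Var}B_j=8P(\pi\eta^2)=12,\qquad\operatorname{Cov}(B_j,X_j)=2P\{(1-\pi)\eta\}=2 .$$
As $k\to\infty$, therefore, $B_1/\sqrt k\to\sqrt{12}$, $|B|^2/k\to24$ and $B^\top X/k\to2$ in probability. Thus $L_k/\sqrt k\to-\gamma/\sqrt{12}$.

Finally, $\|\Pi_\beta U\|_2\le C\|U\|_2$ with $C$ independent of $k$. By (6), this bounds the limit of $\hat V_{\hat\beta}$. The fitted intercept and slopes are $O_p(N^{-1/2})$, so AIPW equals $\mathbb P_N(\delta U/\pi)+O_p(1/N)$. Its limiting variance does not depend on $k$. ∎

*Proposition 6.3.* Put $z_i=\delta_iU_i+(1-\delta_i)/10$. Almost surely, $O_1,\dots,O_N$ are linearly independent over $\mathbb Q$. By Kronecker's theorem, the points $t(O_1,\dots,O_N)$ with $t>N$ are dense modulo $2\pi$. Let $\hat\xi$ be the first rational in a fixed enumeration of those in $(0,1/N)$ for which
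$$\max_i|\cos(O_i/\hat\xi)-z_i|<1/N .$$

The full-sample mean of these cosines tends to $1/20$. The respondents' values approach both $-1/2$ and $1/2$. So the exponential tilting weights exist with probability tending to one. They are positive and satisfy $\mathbb P_N\delta\hat\omega=1$, and the second constraint forces
$$\hat U_{\hat\xi}=\mathbb P_Nz+O(1/N)\to1/20 .$$

On the other hand, $v_\xi=v_0$ for every $\xi$, and $\|\Pi_\xi U\|\to0$ as $\xi\downarrow0$ by the Riemann–Lebesgue lemma. Hence $\mathbb P_N\psi_{\hat\xi}=2\mathbb P_N(\delta U)+o(1)\to0$. ∎
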